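# Optimal-Size Deterministic Approximation of Markov Models with Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavaldà, Keller, Pineau and Precup showed that a Hidden Markov Model (HMM) with expected trajectory length $L$ is $\varepsilon$-close to a probabilistic deterministic finite automaton (PDFA) with $L/\varepsilon^2$ states. That guarantee has two limitations: it holds only in the $L_\infty$ distance, and it comes with no lower bound. We determine the size needed in total variation. For every fixed $n\ge3$, an $n$-state HMM is $\varepsilon$-close to a PDFA with $(L/\varepsilon^2)^{(n-1)/2}$ states, up to logarithmic factors, and some HMMs need that many. The upper bound is independent of the alphabet, assumes no mixing, positivity or distinguishability, and holds for every distribution of rank $n$. The exponent of $L$ is optimal already on two letters.

## 1 Introduction

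An HMM is a compact description of a source, but predicting with it requires a belief vector that can take infinitely many values. A PDFA needs one table lookup per symbol, and PDFAs with distinguishable states are efficiently PAC-learnable (Clark and Thollard, 2004; Palmer and Goldberg, 2007). We ask how large a PDFA must be in order to replace an HMM.

Gavaldà et al. (2006) proposed learning HMMs by way of PDFAs. Their Theorem 1 justifies this by giving a PDFA of size $L/\varepsilon^2$ at $L_\infty$ distance $\varepsilon$ from the target. The automaton is a tree that lists the trajectories of probability at least $\varepsilon$. In a noisy system there may be no such trajectory, and two models can then be $\varepsilon$-close while having disjoint supports. Controlling the probabilities of all events requires the total variation distance.

The natural way to obtain such a guarantee is to round the belief to a grid after each symbol. This meets a second difficulty: if the model forgets its past slowly, rounding errors accumulate. Random rounding makes them cancel, but the transitions of a PDFA cannot be random. A time counter would let us fix the random choices one step at a time, but it multiplies the size by at least $L$.

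We show how to remove the randomness at only logarithmic cost when $n\geq 3$. We then exhibit HMMs for which the resulting size is necessary.

## 2 Background

Let $\Sigma$ be a finite alphabet and $\#$ an end symbol. A *trajectory* is an element of $\Sigma^*\#$, and its length counts the $\#$. A *PDFA* has a finite state set, an initial state $q_0$, a successor for each state and letter, and a distribution $O(q,\cdot)$ on $\Sigma\cup\{\#\}$ at each state $q$. In a *probabilistic nondeterministic finite automaton* (PNFA), the initial state and the successors are random. An $n$-state HMM is a special $n$-state PNFA. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback-Leibler divergence, so that $L_\infty\le \mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

For a summable function $x$ on trajectories and $u\in\Sigma^*$, define $xT_u$ by $(xT_u)(w)=x(uw)$. Let $\|x\|$ be the $\ell_1$ norm, and let $x[\sigma]$ be the sum of $x$ over trajectories with first symbol $\sigma$. The *residual* of a distribution $\beta$ after a prefix $u$ of positive probability is $\beta_u=\beta T_u/\|\beta T_u\|$.

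The *rank* of a distribution is the dimension of the span of its residuals. An $n$-state PNFA has rank at most $n$, since each residual is a mixture of the distributions generated from its states. Observable operator models and linear predictive state representations of dimension $n$ also have rank at most $n$.

**Definition 1.** A *belief set* is a finite-dimensional compact convex set $K$ of trajectory distributions that contains the residuals of all its members.

If $P$ has rank at most $n$, the closed convex hull of its residuals is a belief set of dimension at most $n-1$. Throughout, $d=n-1$, and $C,c$ denote positive constants that depend only on $n$.

## 3 Approximating HMMs with PDFAs in total variation

Put
$$S_2(x)=x\ln x,\qquad S_3(x)=x\ln^2x,\qquad S_n(x)=x^{(n-1)/2}\ln x\quad(n\ge4).$$

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon<1$. Let $P$ have rank at most $n$ and expected length at most $L$.*

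1. *Some PDFA $M$ with at most $C\,S_n(10L/\varepsilon^2)$ states satisfies $\mathrm{TV}(P,M)\le\varepsilon$.*
2. *If every residual of $P$ has expected length at most $L$, some PDFA $M$ with at most $C\,S_n(5L/\varepsilon)$ states satisfies $\mathrm{KL}(P\|M)\le\varepsilon$.*

**Theorem 2.** *For all $n\ge2$, $k\ge2$ and $L\ge2n$ there is an $n$-state HMM on $k$ letters, with expected length at most $L$ from every state, that has the following property. For $0<\varepsilon\le c$, every PDFA within total variation $\varepsilon$ of it has at least*
$$c\,L^{(n-1)/2}\min(k,1/\varepsilon)^{n-1}$$
*states.*

Taking $k\ge1/\varepsilon$, and using Pinsker's inequality for part 2, we see that both parts of Theorem 1 are optimal up to logarithms for every $n\ge3$. For $n\le3$, essentially the size $L/\varepsilon^2$ of Gavaldà et al. suffices in total variation. For $n\ge4$ our bound is larger than their $L_\infty$ bound, and Theorem 2 shows that it has to be.

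Theorem 1 follows from the next statement, which is proved in Sections 4 and 5.

**Proposition 1.** *Let $0<\rho\le1/2$. Let $K$ be a belief set of dimension at most $d$ whose members have expected length at most $1/\rho$. For every $P\in K$ of expected length at most $L$, some PDFA $M$ with at most $C\,S_n(1/\rho)$ states satisfies $\mathrm{KL}(P\|M)\le5\rho L$.*

*Proof of Theorem 1.* For part 2, take $\rho=\varepsilon/(5L)$ and let $K$ be the closed convex hull of the residuals. The length bound passes to $K$ by Fatou's lemma.

For part 1, take $\rho=\varepsilon^2/(10L)$. Let $\beta^\rho$ be obtained from $\beta$ by writing $\#$ and stopping with probability $\rho$ before each symbol. The map $\beta\mapsto\beta^\rho$ is linear and commutes with taking residuals. So $P^\rho$ has rank at most $n$ and expected length at most $L$, and its residuals have expected length at most $1/\rho$. Proposition 1 gives $\mathrm{KL}(P^\rho\|M)\le\varepsilon^2/2$. Hence $\mathrm{TV}(P,M)\le\rho L+\varepsilon/2\le\varepsilon$. ∎

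Theorem 1 also gives a PAC guarantee for arbitrary HMM targets. The sample bound comes from a standard covering argument (compare Abe and Warmuth, 1992). The new part is the size of the hypothesis.

**Corollary 1.** *There is a learner with the following guarantee for every $n$-state PNFA of expected length at most $L$. From*
$$O\Big(\big(n^2|\Sigma|\ln(n|\Sigma|L/\varepsilon)+\ln(1/\delta)\big)/\varepsilon^2\Big)$$
*trajectories, it returns a PDFA with at most $C\,S_n(640L/\varepsilon^2)$ states that is within total variation $\varepsilon$ of the target with probability at least $1-\delta$.*

*Proof.* Parametrize a PNFA by its initial distribution and, for each state, a distribution on (letter, next state) pairs and $\#$. If two members of the class differ by at most $\eta$ in each parameter, a step-by-step coupling bounds their distance by $(L+1)(n|\Sigma|+1)\eta$. So the class has an $\varepsilon/8$-net of size $m$, with $\ln m=O(n^2|\Sigma|\ln(n|\Sigma|L/\varepsilon))$.

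Replace each member of the net by a PDFA within $\varepsilon/8$. From $O(\ln(m/\delta)/\varepsilon^2)$ samples, the minimum distance estimate selects, with probability at least $1-\delta$, a candidate whose error is at most three times the best error plus $\varepsilon/4$ (Devroye and Lugosi, 2001, Chapter 6). ∎

## 4 A determinization algorithm

Fix $K,P,\rho$ as in Proposition 1. Let $E$ be the linear span of $K$, so $\dim E\le n$.

The algorithm manipulates *predictors*. A predictor is like a PDFA, except that each edge $(q,\sigma)$ carries a distribution $\pi(q,\sigma)$ over successors. It reads a trajectory and samples its successors with independent coins. An edge is *random* if its distribution is not a point mass. The loss of a predictor $A$ is
$$\mathrm{loss}(A)=\mathbb E_P\Big[-\sum_t\ln O(q_t,\sigma_t)\Big].$$
A predictor without random edges is a PDFA. In that case $\mathrm{loss}(A)-H(P)=\mathrm{KL}(P\|A)$, where $H(P)<\infty$ is the entropy of $P$.

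We use two tools. The first is proved in Section 5.

**Lemma 1.** *There is $b_*\in K$ with $\beta\le nb_*$ pointwise for all $\beta\in K$. For each $r\in(0,2]$ there is a set $\mathcal Z\subset K$ of at most $Cr^{-d/2}$ points, each dominating a positive multiple of $b_*$, such that every $b\in K$ has a random rounding $z\in\mathcal Z$ with*
$$\mathbb E\,\mathrm{KL}(\beta\|z)\le \mathrm{KL}(\beta\|b)+r\qquad\text{for all }\beta\in K.\tag{1}$$

The second is the Shapley-Folkman lemma (Starr, 1969).

**Lemma 2.** *Let $\theta_1,\dots,\theta_m$ be finite probability vectors, and let $\Lambda_1,\dots,\Lambda_m$ be linear maps into a common space of dimension $D$. The $\theta_i$ can be changed, without enlarging their supports or altering $\sum_i\Lambda_i\theta_i$, so that all but at most $D$ are point masses.*

*Proof.* The admissible tuples form a nonempty polytope given by nonnegativity and $m+D$ equations. A vertex has at most $m+D$ nonzero coordinates. ∎

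**Levels.** We will replace coins by the randomness of the input. Some stretches of input contain almost none, so we first detect them, using a variant of the parsing of Tunstall (1967). Call $v\in\Sigma^*$ *likely* if $\|\beta T_v\|>1/2$ for some $\beta\in K$. Then:

- Prefixes and suffixes of likely words are likely.
- Fewer than $2n$ words of each length are likely, because each has probability above $1/(2n)$ under $b_*$.
- A likely word satisfies $|v|+1<2/\rho$, by Markov's inequality.

The *parser* is the automaton on likely words that starts at the empty word and moves from $v$ to $v\circ\sigma$. Here $v\circ\sigma$ is $v\sigma$ if this word is likely, and the empty word otherwise.

The *level* of $v$ is $\lfloor\log_2(|v|+1)\rfloor$, and $v$ is a *checkpoint* if $|v|+1$ is a power of two. In particular, the empty word is a checkpoint. Levels range over $0,\dots,J$, where $2^J<2/\rho$. Let $\mathcal Z_j$ be the set of Lemma 1 for $r=\rho2^j$. Thus long predictable stretches will be rounded more coarsely and less often.

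**The initial predictor.** The states of $A_0$ are the pairs $q=(v,z)$, where $v$ is likely, of level $j$ say, and $z\in\mathcal Z_j$. Write $v=v'w$, where $v'$ is the longest prefix of $v$ that is a checkpoint. The *belief* of $q$ is $b(q)=z_w$. It is defined because $w$ is likely and $z$ dominates a positive multiple of $b_*$.

If $v\circ\sigma$ is not a checkpoint, the edge $(q,\sigma)$ goes to $(v\sigma,z)$. If it is a checkpoint of level $i$, the edge goes to $(v\circ\sigma,z')$, where $z'\in\mathcal Z_i$ is the random rounding of $b(q)_\sigma$. When $b(q)[\sigma]=0$, we choose $z'$ arbitrarily.

The initial state pairs the empty word with some $z\in\mathcal Z_0$ such that $\mathrm{KL}(P\|z)\le\rho$, which exists by (1). The outputs are $O(q,\sigma)=(1-\rho)\,b(q)[\sigma]+\rho\, b_*[\sigma]$. Hence
$$\rho\, b_*[\sigma]\le O(q,\sigma)\le n\,b_*[\sigma].\tag{2}$$
All later outputs are mixtures of these, so they also satisfy (2). Symbols with $b_*[\sigma]=0$ never occur under a member of $K$, and we omit them from losses.

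**Flows and values.** The *flow* at a state $q$ is
$$m_q=\sum_u\Pr[\text{the predictor is at }q\text{ after reading }u]\;PT_u .$$
It lies in the cone over $K$, and $\sum_q\|m_q\|\le L$. With $\ell_q(x)=-\sum_{\sigma\in\Sigma\cup\{\#\}} x[\sigma]\ln O(q,\sigma)$, we have
$$\mathrm{loss}(A)=\sum_q\ell_q(m_q),\qquad m_{q'}=\mathbf 1_{q'=q_0}P+\sum_{q}\sum_{\sigma\in\Sigma}\pi(q,\sigma)(q')\,m_qT_\sigma.\tag{3}$$
The system on the right has only one solution with all $m_q\in E$. Indeed, substituting it into itself $t$ times leaves a remainder bounded by the mass of the $|m_q|$ on trajectories longer than $t$, which tends to zero.

The *value* $V_q(\beta)$ is the expected loss when the predictor starts at $q$ and the trajectory is drawn from $\beta$. As with the value vectors of Smallwood and Sondik (1973), it extends to a linear functional on $E$. For a distribution $\theta$ on states, put $V_\theta=\sum_q\theta(q)V_q$, and define $\ell_\theta$ likewise. Then
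$$V_q(x)=\ell_q(x)+\sum_{\sigma\in\Sigma} V_{\pi(q,\sigma)}(xT_\sigma).\tag{4}$$
By (2), for all $\beta\in K$ and all states $q,q'$,
$$|V_q(\beta)-V_{q'}(\beta)|\le\Omega:=\rho^{-1}\ln(n/\rho).\tag{5}$$
Set $h=\lceil\log_2(n(J+1)\Omega/\rho)\rceil$.

**Removing the random edges.** Stage $j$ turns $A_j$ into $A_{j+1}$. The predictor $A_j$ satisfies three invariants.

- (a) Each state is labelled by a likely word, and a $\sigma$-edge from label $v$ leads only to label $v\circ\sigma$.
- (b) Each random edge leads to a checkpoint of level at least $j$.
- (c) The states of level at least $j$ are those of $A_0$.

The stage begins with **thinning**. Let $Q_j$ be the set of states labelled by checkpoints of level $j$, so $|Q_j|\le2n|\mathcal Z_j|$. Apply Lemma 2 to the distributions of all random edges $(q,\sigma)$ into $Q_j$, with the maps
$$\theta\mapsto\big(\theta(q')\,m_qT_\sigma\big)_{q'\in Q_j}\in E^{Q_j}.$$
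At most $2n^2|\mathcal Z_j|$ of these edges remain random.

The second step is **unfolding**. Let $\pi$ and $V$ now refer to the thinned predictor, whose states we call *old*. Take a remaining random edge into $Q_j$, with distribution $\theta$ and destination label $v$. Redirect it to the root of a new tree.

Each node of this tree is a word $w$. It has label $v\circ w$, carries a distribution $\theta_w$ on old states with that label, and has output $\sum_q\theta_w(q)O(q,\cdot)$. The root is the empty word and carries $\theta$. Given the nodes $w$ of depth $t$, set $\theta_{w\sigma}=\sum_q\theta_w(q)\pi(q,\sigma)$ for all letters $\sigma$, and proceed as follows.

1. If $v\circ w\sigma$ has level $j+1$, the edge $(w,\sigma)$ leaves the tree with distribution $\theta_{w\sigma}$.
2. Modify all the other $\theta_{w\sigma}$ jointly by Lemma 2, mapping each to the functional $x\mapsto V_{\theta_{w\sigma}}(xT_{w\sigma})$ on $E$. Each resulting point mass becomes a deterministic edge to an old state.
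3. The at most $n$ remaining words $w\sigma$ become the nodes of depth $t+1$. If $t+1=(h+1)2^{j+1}$, they are *cut* instead: the edge $(w,\sigma)$ goes to an arbitrary state in the support of $\theta_{w\sigma}$.

New states have level at most $j$, and new random edges lead to checkpoints of level $j+1$. So the invariants are preserved, and $A_{J+1}$ is a PDFA. It stops almost surely, by (2) and $b_*[\#]>0$.

**Table 1.** Determinization algorithm

| Step | Operation |
|---|---|
| ROUNDING | Build the parser and the predictor $A_0$. |
| For $j=0,\dots,J$: THINNING | Make all but $2n^2\lvert\mathcal Z_j\rvert$ edges into $Q_j$ deterministic, preserving flows. |
| then UNFOLDING | Replace each remaining one by a tree of width at most $n$ and almost no greater value. |
| OUTPUT | Return $A_{J+1}$. |

## 5 Analysis

We first prove the rounding lemma. We then bound the loss of $A_0$ and the loss added by each stage.

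*Proof of Lemma 1.* Dimension zero is trivial, and a smaller dimension only improves the bound, so assume $\dim K=d$. By John's theorem there are affine coordinates in which $K$ contains the unit ball about a point $b_*$ and lies in the concentric ball of radius $d$. For $\beta\in K$, the point $b_*-(\beta-b_*)/d$ lies in $K$ and is therefore nonnegative. This gives $\beta\le nb_*$.

We use the universal self-concordant barrier (Nesterov and Nemirovskii, 1994, Chapter 2). It is a smooth function $B$ on the interior of $K$, with positive definite Hessian, that has two properties.

- If $\nabla^2B(x)[v,v]\le1/4$, then $x\pm2v\in K$, and the Hessians at $x$ and $x+v$ agree within a factor 4.
- $\nabla B(x)[y-x]\le\nu$ for all $y\in K$, where $\nu$ depends only on $d$.

The function $F(x)=\mathrm{KL}(x\|b_*)$ is smooth in the interior, since $x/b_*$ is locally uniformly bounded above and away from zero. Its derivatives are $\nabla F(x)[v]=\sum v\ln(x/b_*)$ and $\nabla^2F(x)[v,v]=\sum v^2/x$, where the sums run over the support of $b_*$. Put
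$$s=\frac r{2n},\qquad G=F+sB,\qquad |v|_x^2=\frac{\nabla^2G(x)[v,v]}{s},\qquad K_a=(1-a)K+ab_* .$$
If $|v|_x\le1/2$, then $x\pm2v\in K$, so $|v|\le x/2$ pointwise. The norms $|\cdot|_x$ and $|\cdot|_{x+v}$ then agree within a factor 2.

Choose points $z_1,z_2,\dots\in K_s$ for as long as possible, subject to $|z_j-z_i|_{z_i}>1/2$ for $i<j$. Call this set $\mathcal Z$. The ellipsoids $\{y:|y-z_i|_{z_i}\le1/16\}$ are disjoint, since a common point would give $|z_j-z_i|_{z_i}\le5/16$. They lie in $\frac12K_s+\frac12K=K_{s/2}$. Each has measure at least $c$ for the density $\sqrt{\det(\nabla^2G/s)}$. Therefore
$$|\mathcal Z|\le Cs^{-d/2}\int_{K_{s/2}}\sqrt{\det\nabla^2G}.$$

Split the domain of integration by the layers $K_{2^{-i}}\setminus K_{2^{1-i}}$, $i\ge1$. Layer $i$ has volume at most $C2^{-i}$. For $x$ in that part of the domain and $y\in K$,
$$\nabla F(x)[y-b_*]\le\ln n+i,\qquad s\,\nabla B(x)[y-b_*]\le2\nu .$$
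The first bound uses $2^{-i}b_*\le x\le nb_*$, and the second uses $x+\frac s2(y-b_*)\in K$. So $|\nabla G|\le Ci$ there. As $\nabla G$ is injective, the integral of $\det\nabla^2G$ over this part is at most $Ci^d$. By Cauchy-Schwarz,
$$|\mathcal Z|\le Cs^{-d/2}\sum_{i\ge1}(2^{-i}i^d)^{1/2}\le Cr^{-d/2}.$$

Given $\beta\in K$, put $\beta'=(1-s)\beta+sb_*$ and choose $z\in\mathcal Z$ with $|\beta'-z|_z\le1/2$. Since $z\ge sb_*$,
$$\mathrm{KL}(\beta\|z)\le\sum\frac{(\beta-z)^2}{z}\le2\sum\frac{(\beta'-z)^2}{z}+2s\sum\frac{(\beta-b_*)^2}{b_*}\le\frac s2+2s(n-1)\le r .$$

Finally, fix $b\in K$. On the convex set of $\beta\in K$ with $\mathrm{KL}(\beta\|b)<\infty$, the map
$$\beta\mapsto\big(\mathrm{KL}(\beta\|z)-\mathrm{KL}(\beta\|b)\big)_{z\in\mathcal Z}=\Big(\sum\beta\ln(b/z)\Big)_{z\in\mathcal Z}$$
is affine. By the preceding bound, its image avoids the open orthant in which all coordinates exceed $r$. A separating hyperplane has a nonnegative normal, which we scale to a probability vector on $\mathcal Z$. This vector satisfies (1). For the other $\beta$, (1) is trivial. ∎

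**Lemma 3.** $\mathrm{loss}(A_0)\le H(P)+4\rho L$.

*Proof.* Let $u_t$ be the first $t$ letters of the trajectory. Let $\Phi_t$ be the expectation of $\mathrm{KL}(P_{u_t}\|b(q_t))$, counted as zero once the trajectory has ended. The chain rule reads
$$\mathrm{KL}(\beta\|b)=\mathrm{KL}(\beta[\cdot]\,\|\,b[\cdot])+\sum_{\sigma\in\Sigma}\beta[\sigma]\,\mathrm{KL}(\beta_\sigma\|b_\sigma).$$
So an exact belief update lowers $\Phi_t$ by the expected divergence of the prediction $b(q_t)[\cdot]$ from the true one. By (1), rounding at a checkpoint of level $j$ adds at most $\rho2^j$ in conditional expectation. Also $\Phi_0\le\rho$ and $\Phi_t\ge0$. Summing over $t$, the predictions $b(q_t)[\cdot]$ have loss at most
$$H(P)+\rho\,\mathbb E\sum_{\text{checkpoint visits}}2^{\text{level}}.$$

Split the parser's path into runs that begin at the empty word. A run of $m$ time steps contributes $\sum_{2^j\le m}2^j\le2m$, so the expectation is at most $2L$. Mixing in $b_*$ adds at most $-\ln(1-\rho)\le2\rho$ per symbol. ∎

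**Lemma 4.** $\mathrm{loss}(A_{j+1})\le\mathrm{loss}(A_j)+\zeta L$, *where* $\zeta=n\Omega2^{-h}$.

*Proof.* After thinning, the previous flows still solve (3). By uniqueness, neither the flows nor the loss have changed.

Now consider one tree, and a cut word $w$ in it. Along $w$ the parser stays at levels at most $j$, so it returns to the empty word at least once in every $2^{j+1}$ letters. It therefore returns at least $h+1$ times. The word read between two consecutive returns is not likely, so it has probability at most $1/2$ under every member of $K$. Since $K$ is closed under residuals,
$$\|\beta T_w\|\le2^{-h}\qquad\text{for all }\beta\in K.\tag{6}$$

Expand $V_\theta$ by (4), one depth at a time. Each use of Lemma 2 preserves the resulting sum of functionals. Hence
$$V_\theta(x)=\sum_{\text{nodes }w}\ell_{\theta_w}(xT_w)+\sum_{\text{exits }w}V_{\theta_w}(xT_w),\tag{7}$$
where the exits are the words whose last letter leaves the tree, including the cut words.

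Put $U_q=V_q$ on old states. Define $U$ on tree nodes by the recursion (4) of $A_{j+1}$, working backwards from the exits. Then $U_{\rm root}$ differs from (7) in two ways. First, each node uses a mixed output, which does not increase the loss because $-\ln$ is convex. Second, at most $n$ cut words use a different destination, which by (5) and (6) costs at most $\zeta\|x\|$ in total. So $U_{\rm root}(x)\le V_\theta(x)+\zeta\|x\|$ on the cone over $K$.

Let $\pi'$ and $m'$ be the edges and flows of $A_{j+1}$. Since $\sum_\sigma\|xT_\sigma\|\le\|x\|$, every state $q$ of $A_{j+1}$ satisfies
$$\ell_q(x)+\sum_\sigma U_{\pi'(q,\sigma)}(xT_\sigma)\le U_q(x)+\zeta\|x\|$$
on that cone. Substitute $x=m'_q$ and sum over $q$. By (3), the $U$ terms cancel except for $U_{q_0}(P)=\mathrm{loss}(A_j)$. ∎

*Proof of Proposition 1.* We have $(J+1)\zeta\le\rho$, so Lemmas 3 and 4 give $\mathrm{KL}(P\|A_{J+1})\le5\rho L$.

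The predictor $A_0$ has at most $2n2^j|\mathcal Z_j|$ states of level $j$. Stage $j$ adds at most $2n^2|\mathcal Z_j|$ trees, each with at most $n(h+1)2^{j+1}$ nodes. The total is at most
$$6n^3(h+1)\sum_{j=0}^J2^j|\mathcal Z_j|\;\le\; C\rho^{-d/2}\ln(1/\rho)\sum_{j=0}^J2^{j(1-d/2)}.\tag{8}$$
The last sum is $O(1)$ for $d\ge3$, $O(\ln(1/\rho))$ for $d=2$, and $O(\rho^{-1/2})$ for $d=1$. ∎

## 6 Illustration: models that need this many states

Our first example explains why $n=2$ is special. Let $L\ge2$, and mix two one-state, one-letter sources so that the probability of at least $t$ letters is
$$F(t)=\tfrac12\big(e^{-2t/L}+e^{-4t/L}\big).$$
Both states have expected length at most $L$.

A PDFA with at most $L/2$ states is on its cycle after $L/2$ letters. Choose a multiple $t\in[L/2,L]$ of the cycle length. The corresponding function $F_M$ of the PDFA satisfies $F_M(t)F_M(3t)=F_M(2t)^2$. In contrast, with $a=e^{-2t/L}\in[e^{-2},e^{-1}]$,
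$$F(t)F(3t)-F(2t)^2=\tfrac14a^5(1-a)^2.$$
Total variation $\varepsilon$ forces this quantity to be at most $4\varepsilon$. So for a small constant $\varepsilon$, more than $L/2$ states are needed. Together with Theorem 2, this shows that the exponent of $L$ in Theorem 1 is optimal for every $n\ge2$.

Our second example proves Theorem 2. Let $p=n/L\le1/2$, and let the letters be the midpoints of $k$ equal subintervals of $[-1,1]$. The hidden state moves around a cycle of length $n$ from a uniformly random start. All states but one emit a uniform letter. The remaining state emits $\#$ with probability $p$, and the letter $x$ with probability $(1-p)e^{\sqrt p\,x}/(kA)$, where
$$A=\frac1k\sum_xe^{\sqrt p\,x}\le\cosh\sqrt p\le e^{p/2}.$$

Let $I\in\{1,\dots,n\}$ be the position at which this special state first occurs. A trajectory consists of $\tau$ blocks $X_1,\dots,X_\tau\in\Sigma^n$, then $I-1$ letters, then $\#$. Its expected length from any state is at most $n/p=L$. The ending reveals $I$, so a good PDFA must remember the evidence about $I$ contained in the blocks.

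Let $P_0$ be the reference law under which $\Pr[\tau=t]=p(1-p)^t$ and the blocks are independent and uniform. Put
$$\xi_t=(X_{t,i}-X_{t,n})_{i\le d},\qquad Z=\sqrt p\sum_{t\le\tau}\xi_t\in\mathbb R^d .$$
The following lemma is proved in Appendix A.

**Lemma 5.** *There is $\gamma>0$, depending only on $n$, with the following property. Suppose a deterministic automaton with $N$ states reads the blocks, and some function of its final state $q_\tau$ is within Euclidean distance $\alpha\le\gamma$ of $Z$ with $P_0$-probability at least $1-\gamma$. Then $N\ge c\,p^{-d/2}(\alpha+1/k)^{-d}$.*

*Proof of Theorem 2.* Consider the event that the complete blocks form the word $u$ and are followed by exactly $i-1$ letters. Under the HMM, it has probability $P_0(u)\Lambda_i$, where
$$\Lambda_i=\frac{1}{nA^\tau}\exp\Big(\sqrt p\sum_{t\le\tau}X_{t,i}\Big).$$
Under a PDFA, its probability has the form $P_0(u)R(u)g_i(q_\tau)$. Here $P_0(u)R(u)$ is the probability of the prefix $u$, and $q_\tau$ is the state reached on $u$. These events are disjoint, so total variation $\varepsilon$ implies
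$$\mathbb E_0\sum_i|\Lambda_i-R(u)g_i(q_\tau)|\le2\varepsilon.$$

With probability at least $1-\gamma/2$, this sum is at most $4\varepsilon/\gamma$. We also have $\mathbb E_0[p\tau]\le1$ and $\mathbb E_0(\sqrt p\sum_tX_{t,i})^2\le1$. So with probability at least $1-\gamma/2$, all $\Lambda_i$ exceed a constant $\lambda>0$ that depends only on $n$.

Suppose both events hold and $\varepsilon\le\gamma\lambda/8$. Then each $\ln\Lambda_i$ is within $8\varepsilon/(\gamma\lambda)$ of $\ln(R(u)g_i(q_\tau))$. Since $Z_i=\ln(\Lambda_i/\Lambda_n)$, the vector $\big(\ln(g_i(q_\tau)/g_n(q_\tau))\big)_{i\le d}$ is within $C\varepsilon$ of $Z$. This vector depends only on $q_\tau$; we set it to zero where it is undefined. Lemma 5 with $\alpha=C\varepsilon$ completes the proof. ∎

## 7 Discussion and future work

Quantizing beliefs is an established idea. Marzen and Crutchfield (2017) relate the number of nearly optimal predictive features to the dimension of the set of beliefs, without requiring that the features be updated by a finite automaton. Kartowsky and Tal (2017) obtain the optimal exponent $(n-1)/2$ for a single quantization of a posterior on $n$ values. Sharan et al. (2018) predict HMMs from a window of recent symbols, which takes a number of states exponential in the inverse per-symbol error.

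The closest work is that of Feng and Meng (2026). For a given HMM, they build time-homogeneous deterministic generators with divergence $\varepsilon$ over a horizon $T$ by keeping the belief to precision of order $\sqrt{\varepsilon/T}$. The square-root scale is thus already in their work, with constants that depend on the model. Theorem 1 is uniform over all HMMs with $n$ states, and over all distributions of rank $n$. The first example of Section 6 shows that uniformity can change the answer.

Several proof ideas have precedents. Berg et al. (2021) use the randomness of the input in place of coins when estimating a bias. The proof of Lemma 1 pairs primal and dual volumes, as is done in polytope approximation (Arya et al., 2012). Lemma 5 is related to the coin problem, for which Braverman et al. (2020) determine the number of memory bits up to a constant factor; here we need the exact exponent. Our use of a weak-type estimate to show that a measure is spread out follows an idea in De Philippis and Rindler (2016).

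Some gaps remain. The bounds differ by one logarithm for $n\ge4$ and by two for $n=3$. We have not determined the dependence on $\varepsilon$ for a fixed alphabet, or for $n=2$. Finally, Corollary 1 makes no claim about running time, and a learner polynomial in all parameters would solve noisy parity (Kearns et al., 1994). When a PNFA is given, however, the construction is effective (Appendix B).

## References

Abe, N. and Warmuth, M. "On the computational complexity of approximating distributions by probabilistic automata". Machine Learning, 9. 1992.

Arya, S., da Fonseca, G. and Mount, D. "Polytope approximation and the Mahler volume". SODA, 2012.

Berg, T., Ordentlich, O. and Shayevitz, O. "Deterministic finite-memory bias estimation". COLT, 2021.

Bobkov, S. and Chistyakov, G. "Bounds on the maximum of the density for sums of independent random variables". Journal of Mathematical Sciences, 199(2). 2014.

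Braverman, M., Garg, S. and Woodruff, D. "The coin problem with applications to data streams". FOCS, 2020.

Clark, A. and Thollard, F. "PAC-learnability of probabilistic deterministic finite state automata". Journal of Machine Learning Research, 5. 2004.

De Philippis, G. and Rindler, F. "On the structure of $\mathcal A$-free measures and applications". Annals of Mathematics, 184. 2016.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Feng, P. and Meng, C. "Recursive memory for prediction and generation". arXiv:2611.13760. 2026.

Gavaldà, R., Keller, P. W., Pineau, J. and Precup, D. "PAC-learning of Markov models with hidden state". ECML, 2006.

Grafakos, L. *Classical Fourier Analysis*, 3rd edition. Springer, 2014.

Kartowsky, A. and Tal, I. "Greedy-merge degrading has optimal power-law". arXiv:1701.02119. 2017.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. "On the learnability of discrete distributions". STOC, 1994.

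Marzen, S. and Crutchfield, J. "Nearly maximally predictive features and their dimensions". arXiv:1702.08565. 2017.

Nesterov, Y. and Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Palmer, N. and Goldberg, P. "PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance". Theoretical Computer Science, 387. 2007.

Sharan, V., Kakade, S., Liang, P. and Valiant, G. "Prediction with a short memory". STOC, 2018.

Smallwood, R. and Sondik, E. "The optimal control of partially observable Markov processes over a finite horizon". Operations Research, 21. 1973.

Starr, R. "Quasi-equilibria in markets with non-convex preferences". Econometrica, 37. 1969.

Tunstall, B. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.

## Appendix A: Tracking a random walk

We prove Lemma 5. All probabilities refer to $P_0$, and we discard unreachable states. We use two published results.

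- **Mikhlin-Hörmander theorem** (Grafakos, 2014, Section 6.2). Suppose $|\partial^\iota m(\eta)|\le C|\eta|^{-|\iota|}$ for $\eta\ne0$ and all multi-indices with $|\iota|\le d+1$. Then the Fourier multiplier operator $\mathcal T_m$ satisfies $\mathrm{vol}\{|\mathcal T_mF|>\lambda\}\le C'\|F\|_1/\lambda$ for $F\in L^1\cap L^2$, where $C'$ depends only on $C$ and $d$.
- **Bobkov and Chistyakov (2014, Theorem 1).** Let $\mathsf M(X)$ be the essential supremum of the density of $X$, or $\infty$ if there is no density. Independent random vectors in $\mathbb R^d$ satisfy $\mathsf M(\sum_iX_i)^{-2/d}\ge e^{-1}\sum_i\mathsf M(X_i)^{-2/d}$.

The step $\xi$ is symmetric, satisfies $|\xi|\le2\sqrt d$, and has variance at least $1/4$ in every unit direction. Put $a=1/(2\sqrt d)$. Since $1-\cos x\ge x^2/3$ on $[-1,1]$, the characteristic function $\chi$ of $\xi$ satisfies
$$0<\chi(\eta)\le1-|\eta|^2/12\qquad(|\eta|\le a).\tag{9}$$
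Also, $\mathbb E|Z|^2=(1-p)\mathbb E|\xi|^2$ and $\mathbb E|Z|^4\le Cp^2\,\mathbb E\tau^2\le C$.

**Step 1: conditional means.** Put $y(q)=\mathbb E[Z\mid q_\tau=q]$, $Y=y(q_\tau)$ and $\Delta=\mathbb E|Z-Y|^2$. Let $Z'$ be a conditionally independent copy of $Z$ given $q_\tau$. Then $\Pr[|Z-Z'|>2\alpha]\le2\gamma$, so Cauchy-Schwarz gives
$$\Delta=\tfrac12\mathbb E|Z-Z'|^2\le2\alpha^2+C\sqrt\gamma.\tag{10}$$

Let $Y^-=y(q_{\tau-1})+\sqrt p\,\xi_\tau$ if $\tau\ge1$, and $Y^-=0$ otherwise. Given $\tau\ge1$, the sequence of the first $\tau-1$ blocks has law $P_0$ and is independent of the last block. So $Y^-$ is the conditional mean of $Z$ given whether $\tau\ge1$ and, if so, the pair $(q_{\tau-1},X_\tau)$. These data determine $q_\tau$. Hence $D=Y^--Y$ satisfies $\mathbb E[D\mid q_\tau]=0$, and
$$\mathbb E|D|^2=(1-p)\big(\mathbb E|Y|^2+p\,\mathbb E|\xi|^2\big)-\mathbb E|Y|^2=p\Delta.\tag{11}$$

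**Step 2: the conditional means are spread out.** Let $W$ be independent of everything else, with a fixed Schwartz density whose characteristic function $\psi$ is supported in $|\eta|\le a/2$. The normalized squared modulus of the inverse Fourier transform of a narrow smooth bump is such a density. Let $f$ and $g$ be the densities of $Y+\sqrt pW$ and $Z+\sqrt pW$.

Define signed measures $\nu_{ij}$ by
$$\int\phi\,d\nu_{ij}=\mathbb E\Big[D_iD_j\int_0^1(1-s)\,\phi(Y+sD)\,ds\Big].$$
By (11), each has total variation norm at most $p\Delta/2$.

Write $\varphi$ for characteristic functions at the point $\zeta$, and put $\eta=\sqrt p\,\zeta$. Taylor's formula and $\mathbb E[D\mid q_\tau]=0$ give
$$p+(1-p)\chi(\eta)\varphi_Y=\varphi_{Y^-}=\varphi_Y-\sum_{i,j}\zeta_i\zeta_j\hat\nu_{ij}.$$
We also have $\varphi_Z=p+(1-p)\chi(\eta)\varphi_Z$. Let $\omega$ be a smooth cutoff that equals 1 on $|\eta|\le a/2$ and is supported in $|\eta|<a$. Subtracting the two identities yields
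$$\hat f-\hat g=\sum_{i,j}m_{ij}(\eta)\,\frac{\psi(\eta)\hat\nu_{ij}(\zeta)}p,\qquad m_{ij}(\eta)=\frac{\omega(\eta)\,\eta_i\eta_j}{1-(1-p)\chi(\eta)} .$$

On $|\eta|\le a$, the denominator is at least $|\eta|^2/24$ by (9). Its gradient is $O(|\eta|)$ and its higher derivatives are bounded. The quotient rule therefore gives $|\partial^\iota m_{ij}|\le C|\eta|^{-|\iota|}$ for $|\iota|\le d+1$, uniformly in $p$ and $k$. This condition is invariant under the rescaling from $\eta$ to $\zeta$. The factor $\psi\hat\nu_{ij}/p$ is the transform of a function in $L^1\cap L^2$ with $L^1$ norm at most $\Delta/2$. Thus
$$\mathrm{vol}\{|f-g|>\lambda\}\le C\Delta/\lambda\qquad(\lambda>0).\tag{12}$$

Let $g_1\le g$ be the part of $g$ contributed by the event $\tau\ge1/p$. Its integral is at least $1/8$. Fourier inversion and (9) give $g_1\le\int e^{-|\zeta|^2/12}d\zeta\le C$. Since $\mathbb E|Z+\sqrt pW|^2\le C$, at least $1/16$ of its mass lies in a ball of radius $C$. It follows that $\mathrm{vol}\{g\ge2\kappa_0\}\ge3\kappa_0$ for some $\kappa_0>0$ that depends only on $n$.

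For small enough $\gamma$, (10) and (12) now give $\mathrm{vol}\{f\ge\kappa_0\}\ge2\kappa_0$. With $\kappa=\kappa_0^2/4$, we conclude that
$$\Pr[Y+\sqrt pW\notin\mathcal A]\ge4\kappa\qquad\text{whenever }\mathrm{vol}(\mathcal A)\le\kappa_0.\tag{13}$$

**Step 3: many transitions have large probability.** Draw $q$ with the law of $q_\tau$, and let $q'$ be its successor on a fresh uniform block. This pair has the law of $(q_{\tau-1},q_\tau)$ given $\tau\ge1$. By (11), $\mathbb E|y(q')-y(q)|^2\le Cp$. Choose $R\le C$ such that, with probability at least $1-2\kappa$, both $|W|\le R$ and
$$q'\in\Gamma(q):=\{q'':|y(q'')-y(q)|\le R\sqrt p\}.$$

For $x\in\mathbb R^d$, count the states whose mean lies within $2R\sqrt p$ of $x$. The integral of this count is at most $CNp^{d/2}$. So the count exceeds
$$B:=CNp^{d/2}/\kappa_0$$
only on a set of volume at most $\kappa_0$. By (13) and the triangle inequality, with probability at least $2\kappa$ we have both $|\Gamma(q)|\le B$ and $q'\in\Gamma(q)$.

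Call a transition $q\to q'$ *heavy* if a uniform block takes $q$ to $q'$ with probability at least $\kappa/B$. From any state, the transitions into a given set of at most $B$ states that are not heavy have total probability at most $\kappa$. So our random transition is heavy with probability at least $\kappa$.

Let $H$ count the heavy transitions along $q_0,\dots,q_\tau$. Since $\Pr[\tau\ge t+1]=\frac{1-p}p\Pr[\tau=t]$, we have $\mathbb EH\ge\kappa/(2p)$. Also $\mathbb EH^2\le\mathbb E\tau^2\le2/p^2$. The Paley-Zygmund inequality gives
$$\Pr[H\ge\kappa/(4p)]\ge\kappa^2/32.\tag{14}$$

**Step 4: heavy transitions lose the endpoint.** Let the $U_t$ be independent and uniform on $[-1/k,1/k]^d$, and put $\tilde Z=\sqrt p\sum_{t\le\tau}(\xi_t+U_t)$. Given $X_{t,n}$, the vector $\xi_t+U_t$ is uniform on a cube of side 2. So its unconditional density is at most 1.

Condition on $\tau$ and on the path $q_0,\dots,q_\tau$. The blocks remain independent, each uniform among the blocks that cause its transition. At a heavy transition, $\sqrt p(\xi_t+U_t)$ has conditional density at most $p^{-d/2}B/\kappa$. On the event in (14), the Bobkov-Chistyakov inequality bounds the conditional density of $\tilde Z$ by
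$$\Big(\frac e{pH}\Big)^{d/2}\frac B\kappa\le CB .$$

On the other hand, $\mathbb E|\tilde Z-Z|^2\le d/k^2$. Take $\gamma\le\kappa^2/128$. Then $\tilde Z$ is within $\alpha+C/k$ of the automaton's estimate with probability at least $1-\kappa^2/64$. The estimate is determined by the path, so intersecting with the event in (14) gives
$$\kappa^2/64\le CB(\alpha+C/k)^d .$$
Substituting the value of $B$ proves Lemma 5. ∎

## Appendix B: An explicit rounding for PNFAs

Suppose an $n$-state PNFA is given. For part 2 of Theorem 1, suppose also that $L$ bounds the expected length from every state. Let $P^b$ be the distribution generated from an initial vector $b$. We may take $K$ to be the set of all $P^b$, and $b_*$ to be the member with $b$ uniform. Lemma 1 can then be replaced by the following rule.

Put $R=\sqrt{5n/r}$ and $x_s=R\sqrt{b(s)}$. If $x_s\le1$, let $a_s=1$. Otherwise choose $a_s\in\{\lfloor x_s\rfloor,\lfloor x_s\rfloor+1\}$ at random so that $\mathbb E\ln a_s=\ln x_s$. Return $P^z$, where $z(s)=a_s^2/\sum_{s'}a_{s'}^2$.

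**Claim.** *This rounding satisfies (1) and takes at most $2^{O(n)}r^{-d/2}$ values.*

*Proof.* For $y\ge1/2$ we have $y^2-1-2\ln y\le5(y-1)^2$. Taking $y=a_s/x_s$ gives $\mathbb Ea_s^2\le x_s^2+5$ when $x_s>1$, and this bound is obvious when $x_s\le1$. So $\mathbb E\sum_sa_s^2\le R^2(1+r)$. Jensen's inequality gives $\mathbb E\ln z(s)\ge\ln b(s)-r$.

The function $\ln P^z(w)$ is convex and nondecreasing in the vector $\ln z$. Hence $\mathbb E\ln P^z(w)\ge\ln P^b(w)-r$ for every trajectory $w$, which implies (1).

The unit cubes centred at the possible vectors $a$ have disjoint interiors and lie within $1.5\sqrt n\le R$ of the sphere of radius $R$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. So their number is at most $3n^{3/2}(2\pi e/n)^{n/2}(2R)^{n-1}=2^{O(n)}r^{-d/2}$. ∎

By (8), the constant in Theorem 1 is then $2^{O(n)}$. The likely words are found by breadth-first search, testing each of the $n$ states. Flows and values solve linear systems, and the vertex in Lemma 2 is found by repeated Gaussian elimination. So Table 1 takes a number of real operations (including roots, logarithms and integer parts) that is polynomial in $|\Sigma|$ and in the size bound.
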